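# Satisficing Can Take Exponentially Long to Lead to Cooperation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long Pazgal's satisficing players may fail to cooperate in a mutual interests game. There are $n$ players with at most $m$ actions each, and each player's shortfalls from her best payoff differ by a factor of at most $\rho$. For $m$ and $\rho$ above an absolute constant we construct a game in which, for every small enough tremble probability $\varepsilon$ and every high enough common initial aspiration, the number of non-cooperative periods is $(1/\varepsilon)^{\Omega(nm\rho)}$ with probability at least 0.9. Under the same assumptions the exponent is optimal up to a constant factor, once we allow for the time that aspirations take to fall. In particular, two players may find the cooperative outcome in time polynomial in $m$ and still need exponential time to settle on it.

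## 1. Introduction

A theory of how cooperation emerges should say how long the players must wait for it. The question is simplest in games with mutual interests (*MI*), where one action profile is strictly best for everybody.

Pazgal [1995] lets such games be played by case-based satisficers of the kind studied by Gilboa and Schmeidler [1996]. Each player chooses an action with the highest cumulative payoff relative to her aspiration level, and may tremble when she switches. His theorem states that, if initial aspirations are high, then with high probability the *MI* profile is eventually played forever. It gives no rate. On the basis of simulations, his Section 4 argues that convergence is much faster than the proof suggests.

Later authors obtained cooperation from other aspiration rules. Karandikar, Mookherjee, Ray and Vega-Redondo [1998] treat two by two games, and Chasparis, Arapostathis and Shamma [2013] treat coordination games with many players and actions. These results concern long-run frequencies. We know of no bound on the time to permanent cooperation under Pazgal's rule.

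The closest lower bounds concern different dynamics. Panageas, Patris, Skoulakis and Cevher [2023] show that fictitious play can need super-exponential time in two-player identical payoff games. Anagnostides et al. [2025, 2026] adapt their construction to regret matching and to regularized learning. In those games the players are slow because they must follow a long path before they reach the optimum.

In this paper we show that the worst-case delay under Pazgal's rule is $(1/\varepsilon)^{\Theta(nm\rho)}$, for large $m$ and $\rho$, small trembles and a high common initial aspiration, apart from a term proportional to the time that aspirations take to fall. The delay comes *after* the optimum has been found and every aspiration has adjusted to it. Players who knew their best payoffs, and simply randomized until they received them, would settle within $m^n$ periods on average.

The cause is a failure of timing. Once aspirations have settled, a player uses the action on which she has lost least so far. She therefore cycles through her actions, and may return to the cooperative one only once in about $m\rho$ periods. Permanent cooperation requires these returns to coincide. In our game the ambitious start leaves the players' cycles out of phase, and a weak dependence of payoffs on a partner's action holds them there, as in the phase-locked loops of electrical engineering. Closing the gap then takes about one tremble for each period of its length.

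Section 2 states the model and the two bounds. Section 3 proves the upper bound and develops the tools for both. Section 4 constructs the slow game, and Section 5 discusses the scope of the results.

## 2. Model and Results

There are $n\ge2$ players. Player $i$ has an action set $A^i$ with $2\le|A^i|\le m$, and we regard these sets as disjoint. The *MI* profile is $a^*=(c^1,\dots,c^n)$. We normalize payoffs so that $u^i(a^*)=0$, and call $-u^i(a)$ the *loss* of player $i$ at $a$. For an integer $\rho$, let $\mathcal G(n,m,\rho)$ be the class of games in which all losses at profiles other than $a^*$ lie in $[1,\rho]$. Every finite *MI* game belongs to such a class after rescaling.

We use Pazgal's rule with a common initial aspiration $H$ and a common adjustment rate $\alpha\in(0,1)$:
$$H^i_0=H,\qquad H^i_t=\alpha H^i_{t-1}+(1-\alpha)\max_{t'\le t}u^i(a_{t'}).$$
For $b\in A^i$, let $K_t(b)$ be the number of times $b$ was played up to period $t$, and let $L_t(b)$ be the total loss of player $i$ on those occasions. Her cumulative payoff from $b$ relative to her aspiration is
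$$-L_t(b)-K_t(b)H^i_t.$$
An action is *best* if it maximizes this expression over $A^i$.

In the first period the players randomize uniformly. Afterwards, a player whose last action is best repeats it. Otherwise we call her *restless*. A restless player chooses uniformly among her best actions with probability $1-\varepsilon$. With probability $\varepsilon>0$ she trembles and chooses uniformly from $A^i$. The players randomize independently.

A period in which $a^*$ is not played is a *failure*. Let $W$ be the total number of failures. Cooperation becomes permanent exactly when $W<\infty$, and it cannot do so before period $W$.

We measure ambition by the largest integer $\tau$ with $\alpha^{-2\tau}\le H$. Aspirations thus take about $2\tau$ periods to fall to the scale of the payoffs. Our assumption is
$$\varepsilon\le(C\rho)^{-2},\qquad \varepsilon\ln n\le1,\qquad \tau\ge(1-\alpha)^{-2}(m\rho/\varepsilon)^{20n}.\tag{A}$$
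The aspiration threshold in Pazgal's proof is of a similar form: it corresponds to $\tau=(m/\varepsilon)^{O(n)}$.

There are absolute constants $C,\kappa>0$ for which the following hold.

**Theorem 1:** For all $n\ge2$ and $m,\rho\ge C$ there is a game in $\mathcal G(n,m,\rho)$ such that, for all $\varepsilon,\alpha,H$ satisfying (A),
$$P\big(W>(1/\varepsilon)^{\kappa nm\rho}\big)\ge0.9.$$

**Theorem 2:** Under (A), in every game in $\mathcal G(n,m,\rho)$, with probability at least 0.98 the profile $a^*$ is played by period $(m/\varepsilon)^{5n}$ and
$$W\le70m\rho\tau+(1/\varepsilon)^{Cnm\rho}.$$

For fixed $\alpha$ and the lowest aspiration allowed by (A), the last bound is $(1/\varepsilon)^{O(nm\rho)}$, so the two exponents agree up to a constant factor.

The game in Theorem 1 does not depend on $\varepsilon$, $\alpha$ or $H$. With two players and $\rho,\varepsilon$ fixed, its delay is exponential in the number of actions. With two players and $m$ fixed, the power of $1/\varepsilon$ grows without bound as $\rho$ grows.

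## 3. Proof of the Upper Bound

Throughout, (A) holds and $C$ is large enough for the finitely many requirements below. Constants in $O(\cdot)$ are absolute and independent of $C$. We put $\theta=\varepsilon^{-1/4}$, which is large. A *mistake* is the play of an action that is not best. In any period, player $i$ plays a given action by mistake with conditional probability at most $\varepsilon/|A^i|$.

We use the following observation twice. Suppose that at each of a sequence of checkpoints we observe a nonnegative variable with mean at most $v$. Suppose also that whenever it is at most $1000v$, a success occurs before the next checkpoint with conditional probability at least $p$. Then $\lceil20/p\rceil$ checkpoints produce a success with probability at least 0.99. Indeed, by Markov's inequality the variable exceeds $1000v$ at more than half of them with probability at most $0.002$, and $(1-p)^{10/p}\le e^{-10}$.

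**Lemma 1:** With probability at least 0.99, $a^*$ is played by period $(m/\varepsilon)^{5n}$.

**Proof:** For $t\le\tau$ we have $H^i_t\ge\alpha^{-\tau}-\rho\ge e^{\sqrt\tau}-\rho>\rho\tau$. Hence

$$\text{up to period }\tau\text{, every best action is a least played action.}\tag{1}$$

Let $g^i$ be the difference between the two smallest counts $K(b)$ of player $i$. A mistake raises it by at most one. After any other play it is at most $\max(g^i-1,1)$. The conditional mean of the next value of $2^{g^i}$ is therefore at most $\frac34 2^{g^i}+2$, and so $\sum_i2^{g^i}$ has mean at most $8n$.

Suppose this sum is at most $8000n$, and let $h=\lceil\log_2 8000n\rceil$. With probability at least $(1-\varepsilon)^{nh}\ge e^{-4n}$ nobody trembles for $h$ periods, after which every $g^i\le1$. With probability at least $(\varepsilon/m)^{3n}$, in each of the next three periods every restless player then plays $c^i$.

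A player who plays $c^i$ in one of these periods plays it in the remaining ones. By (1), nobody with $g^i\le1$ can repeat an action three times without becoming restless. Thus $a^*$ is played in the third period. Apply the observation with checkpoints $h+3$ periods apart. ∎

From now on we condition on a history of length $4\tau$ in which $a^*$ was played by period $\tau$. Then $H^i_t=\alpha^{t-\tau}H^i_\tau$ for $t\ge\tau$, so aspirations are always positive. For $t\ge4\tau$,
$$tH^i_t\le t\alpha^{t-2\tau-2}\le te^{-\sqrt t/3}\le\delta,\qquad\text{where }\delta=(nm\rho)^{-3}.$$
Call $\lambda^i=\min_{b\in A^i}L(b)$ the *level* of player $i$. It never decreases, and
$$\text{from period }4\tau\text{ on, every best action }b\in A^i\text{ has }L(b)\le\lambda^i+\delta.\tag{2}$$

**Debts.** Mistakes cause actions to be played ahead of schedule. The *debt* $x(b)$ of $b\in A^i$ is the number of past failures at which $b$ was played and at which the value of $L(b)$ just before the play exceeded the *current* value of $\lambda^i+\delta$.

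By (2), only mistakes create new debt. Also, each rise of $\lambda^i$ by the largest loss of player $i$ removes at least the oldest counted play of $b$. This is because the preceding play of $b$ was not counted.

**Blocks.** Choose positive integers $B$ and $d^1,\dots,d^n$ such that, for every $i$:

- (B1) any stretch after period $4\tau$ containing $B/2$ failures at which $i$ makes no mistake raises $\lambda^i$ by at least $d^i$ times her largest loss;
- (B2) $8m\le B\le1000\rho\,d^i|A^i|$.

In every game we may take $B=8m\rho$ and $d^i=\lfloor m/|A^i|\rfloor$. Indeed, by (2), before the level has risen by $d^i\rho$ each action can be played without a mistake at no more than $d^i\rho+1$ failures.

Divide the periods after $4\tau$ into blocks $0,1,2,\dots$, each ending with its $B$-th failure. If $W<\infty$, one block never ends and the later ones are empty. Let $\mathcal F_j$ be the history before block $j$. Let $M_j(b)$ count the failures in block $j$ at which $b$ is played by mistake. Player $i$ *stalls* in block $j$ if $\sum_{b\in A^i}M_j(b)>B/2$.

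We bound debts by a queue in the manner of Lindley [1952]. Given numbers $z_0(b)\ge0$, put
$$z_{j+1}(b)=(z_j(b)-1)^++M_j(b)/d^i+\mathbf 1\{i\text{ stalls in block }j\},\qquad b\in A^i.\tag{3}$$
By (B1), the values of $x(b)/d^i$ at the starts of blocks satisfy (3) with $\le$ in place of equality. Unless stated otherwise, $z_0(b)$ is the value of $x(b)/d^i$ at period $4\tau$. Then
$$x(b)\le d^iz_j(b)\ \text{ at the start of block }j,\qquad x(b)\le d^i\big(z_j(b)+z_{j+1}(b)\big)\ \text{ throughout it.}\tag{4}$$

The next lemma is a product form of the usual exponential drift estimate (see Hajek [1982]).

**Lemma 2:** For every set $I$ of actions,
$$E\Big[\prod_{b\in I}\theta^{z_{j+1}(b)}\,\Big|\,\mathcal F_j\Big]\le\prod_{b\in I}3\big(1+\theta^{z_j(b)-1}\big).$$
Consequently $E\prod_{b\in I}\theta^{z_j(b)}\le5^{|I|}$ whenever $j\ge2\max_{b\in I}z_0(b)$.

**Proof:** Consider the periods from any moment up to and including the next failure. All but the first follow a play of $a^*$. In such a period a restless player $i$ does not have $c^i$ among her best actions, so she causes a failure with probability at least $1-\varepsilon$. Hence the expected number of these periods in which somebody is restless is at most $1+1/(1-\varepsilon)\le3$.

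It follows that, for any nonempty set of actions of distinct players, the probability that all are played by mistake at the next failure is at most the product of the corresponding numbers $3\varepsilon/|A^i|$. Expanding products and iterating over $B$ failures gives, for any weights $y_b\ge1$,
$$E\Big[\prod_by_b^{M_j(b)}\,\Big|\,\mathcal F_j\Big]\le\prod_i\exp\Big(\frac{3\varepsilon B}{|A^i|}\sum_{b\in A^i}(y_b-1)\Big).\tag{5}$$

Let $I^i=I\cap A^i$ be nonempty. The last two terms of (3) contribute, for player $i$, a factor of at most
$$\prod_{b\in I^i}\theta^{M_j(b)/d^i}\;+\;\theta^{m-B/2}\prod_{b\in A^i}\theta^{2M_j(b)}.$$
Multiply over the players, expand, and apply (5) to each term. Since $\theta^{1/d}-1\le\theta/d$, condition (B2) shows that player $i$ contributes at most
$$\exp\big(3000\rho\varepsilon\theta|I^i|\big)+\theta^{m-B/2}\exp(3\varepsilon\theta^2B)\le2^{|I^i|}+1\le3^{|I^i|}.$$
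Together with $\theta^{(z-1)^+}\le1+\theta^{z-1}$, this proves the first claim.

By induction, $E\prod_{b\in I'}\theta^{z_j(b)}\le v_j^{|I'|}$ for all $I'\subseteq I$, where $v_0=\theta^{\max_Iz_0}$ and $v_{j+1}=3+3v_j/\theta$. The second claim follows from $v_j\le4+(3/\theta)^jv_0$. ∎

**Proof of Theorem 2:** Take $B=8m\rho$ and $d^i=\lfloor m/|A^i|\rfloor$, and fix an action $b^i\ne c^i$ for each player. For $j\ge8\tau$, Lemma 2 shows that $\sum_i\big(\theta^{z_j(c^i)}+\theta^{z_j(b^i)}\big)$ has mean at most $10n$. Suppose this sum is at most $10^4n$, and put $h=\lceil\ln10^4n\rceil$. We show that, with conditional probability $\varepsilon^{O(nm\rho)}$, block $j+h$ is never completed. If failures cease at any point of the argument, we are done.

The next failure involves no mistake if nobody trembles in the first two periods in which somebody is restless. So, with probability at least $(1-\varepsilon)^{2nBh}=e^{-O(nm\rho)}$, no failure in the next $h$ blocks involves a mistake. The debts of $c^i$ and $b^i$ are then zero. Writing $\lambda^i_*$ for the level at that moment, we have
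$$L(c^i),\,L(b^i)\le\lambda^i_*+\rho+\delta.$$

Call an action $b\ne c^i$ of player $i$ *low* if $L(b)<L(c^i)+\frac12$. By (2), a best action other than $c^i$ is low. As long as somebody has a low action, prescribe for each restless player the first available option among the following:

1. a best action other than $c^i$;
2. a low action;
3. any action other than $c^i$.

Under this prescription, player $i$ plays $c^i$ only in an initial run during which she is not restless. Comparison with $b^i$ shows that the run contains at most $\rho+1$ failures and leaves $L(c^i)\le\lambda_*^i+2\rho+2\delta$. After the run $L(c^i)$ is constant, and she plays a low action whenever she has one. Each action can be played at most $2\rho+1$ times while it is low. Hence within $3m\rho$ failures nobody has a low action.

Every period in which the prescription applies is a failure. Options 1 and 3 each have probability at least $\varepsilon/2$. Option 2 has probability at least $\varepsilon k/m$, where $k$ is the player's number of low actions. When option 2 applies, $c^i$ is best, so by (2) the chosen action ceases to be low. The values of $k$ on these occasions are therefore distinct, and the product of the factors $k/m$ is at least $m!/m^m\ge e^{-m}$. So the prescription is followed with probability at least $(\varepsilon/2)^{3nm\rho}e^{-nm}$.

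Once nobody has a low action, $c^i$ is the only best action of each player. With probability at least $(1-\varepsilon)^n$ they play $a^*$, and they then repeat it forever.

Apply the observation with $p=\varepsilon^{O(nm\rho)}$ and checkpoints $h+1$ blocks apart. With probability at least 0.99,
$$W\le4\tau+B\big(8\tau+(h+1)\lceil20/p\rceil\big).$$
Together with Lemma 1, this proves the theorem. ∎

## 4. Proof of the Lower Bound

**The game.** Put
$$q=\Big\lfloor\frac{m-3}{400}\Big\rfloor,\quad w=200q,\quad r=\Big\lfloor\frac{\rho}{1001}\Big\rfloor,\quad N=5rw+3,\quad\gamma=(nm\rho)^{-2}.$$
Since $m,\rho\ge C$, both $q$ and $r$ are large, and $m\rho/1000\le N\le m\rho/6$.

Divide the players into pairs, each consisting of a *leader* and a *follower*. If $n$ is odd, the remaining player is a leader. At $a^*$ every leader plays $c$, every follower plays $f$, and all losses are zero. At every other profile the losses are as follows.

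| Player | Actions | Loss |
|---|---|---|
| Leader | $w$ *up* actions | $2$ |
| Leader | $w$ *down* actions | $3$ |
| Leader | $c,\ e_+,\ e_-$ | $6r$ |
| Follower | $q$ *plain* actions | $1$ |
| Follower | $f$, if her leader plays an up action, $e_+$ or $c$ | $(N-1+\gamma)/q$ |
| Follower | $f$, if her leader plays a down action or $e_-$ | $(N-1-\gamma)/q$ |

The loss of $f$ lies between $1000r$ and $1000r+1$, so the game is in $\mathcal G(n,m,\rho)$.

Call an action *minimal* if its value of $L$ equals its owner's level. All losses are multiples of $\gamma/q>\delta$. Hence best actions are minimal from period $4\tau$ on, and $\delta$ may be dropped from the definition of debt.

We take $B=6N$ and $d^i=1$. Before her level has risen by her largest loss, a leader has at most $N$ failures without a mistake, and a follower has at most $q(1000r+1)+2\le2N$. So (B1) holds, and (B2) is immediate.

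Let $s$ denote the number of failures so far, and $k(b)$ the number of them at which $b$ was played. We first describe the state that the ambitious start leaves behind.

**Lemma 3:** With unconditional probability at least 0.98, $a^*$ is played by period $\tau$ and the following hold for all players at period $4\tau$:

- (i) $k(f)\ge100\tau/w$ and $k(e_\pm)\ge\tau/(4w)$;
- (ii) every action other than $f$ has debt at most $4\tau/w$.

**Proof:** The number of times a given action is played by mistake up to period $4\tau$ is dominated by a binomial variable with parameters $4\tau$ and $\varepsilon/q$. By Hoeffding's inequality and (A), with probability at least 0.99 all these numbers are at most $\tau/(10w)$. Assume this and the conclusion of Lemma 1.

By (1), each $K_\tau(b)$ is within $1+\tau/(10w)\le\tau/(5w)$ of $\tau/|A^i|$. This gives the bound for $e_\pm$. It also gives $K_\tau(c)\le\tau/w$, so $a^*$ is played at most $\tau/w$ times by period $\tau$. Therefore
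$$k(f)\ge\frac{\tau}{q+1}-\frac{6\tau}{5w}\ge\frac{100\tau}{w}.$$

Suppose a leader's action $b$ is best after a period $t\le4\tau$. Comparison with her least played up or down action gives $k(b)(2+H^i_t)\le(3+H^i_t)\,t/(2w)$, so $k(b)\le3\tau/w$. Allowing for that play and for mistakes, $x(b)\le k(b)\le4\tau/w$ at period $4\tau$.

By (i), a follower's level at period $4\tau$ is attained by a plain action. A best plain action is always a least played plain action. So only mistakes count in the debts of plain actions. ∎

We condition on such a history and put $j_0=\lceil8\tau/w\rceil$. For the actions $f$ only, we start (3) from $z_0(f)=0$. Thus (4) holds for all other actions, and the second bound in Lemma 2 holds for all sets of actions when $j\ge j_0$.

**The phase of a pair.** Fix a pair, and let $X$ be the total debt of its actions other than $f$. Its *phase* is
$$\varphi=qL(f)-(N-1)k(f).$$
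The phase moves by $\pm\gamma$ at each failure at which $f$ is played, and is otherwise constant. Since the values $L(b)$ of the plain actions sum to $s-k(f)$,
$$Nk(f)+\varphi-s=\sum_{b\text{ plain}}\big(L(f)-L(b)\big).\tag{6}$$
For a plain action, $L(b)$ exceeds the follower's level by at most $1+x(b)$. So if $f$ is minimal, (6) lies between $-q-X$ and $0$. Similarly,
$$|Nk(f)+\varphi-s|\le N\qquad\text{if }x(f)=0\text{ and }X\le q.\tag{7}$$

For an integer $y$, let $F(y)=\sum_b\lceil y/\ell(b)\rceil$. The sum is over the leader's actions, and $\ell(b)$ is the loss in the table. Then $F(y+6r)=F(y)+N$, and $F(y+1)-F(y)$ is the number of her actions whose loss divides $y$.

Let $\lambda$ be the leader's level. For each of her actions, $k(b)-x(b)$ lies between $\lceil\lambda/\ell(b)\rceil$ and $\lceil(\lambda+1)/\ell(b)\rceil$, and the second bound is strict for a minimal action. So $s$ minus her total debt lies in $[F(\lambda),F(\lambda+1))$. Combining this with (6), we obtain
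$$F(\lambda)-q-X\le Nk(f)+\varphi<F(\lambda+1)+X\qquad\text{if }f\text{ is minimal.}\tag{8}$$

This has two consequences. First, if $c$ is minimal then $6r$ divides $\lambda$. Writing $\|\varphi\|$ for the distance from $\varphi$ to $N\mathbb Z$, we get
$$X\ge\|\varphi\|-2w-3\qquad\text{if }c\text{ and }f\text{ are both minimal.}\tag{9}$$

Second, call the interval $[F(y)+2q,\,F(y+1)-3q)$ an *up zone* if $y\equiv2\pmod6$, and a *down zone* if $y\equiv3\pmod6$. Zones have length $195q$. Those of each kind form an $N$-periodic set and recur at distances of at most $5w+3$.

Suppose that $f$ is minimal, $X\le2q$, and $\varphi$ lies in the zone with index $y$. Then (8) forces $\lambda=y+6rk(f)$. The loss of a minimal action of the leader divides $\lambda$. So under these conditions,
$$\text{her best actions are up actions in an up zone, and down actions in a down zone.}\tag{10}$$

We now show that the phase is usually far from $N\mathbb Z$ when $f$ is about to come back into use.

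**Lemma 4:** For each pair, with probability at least 0.99, one of the following holds. Either $f$ is never minimal after period $4\tau$, or there is a period $\sigma$ after the start of block $j_0$ such that $f$ is not minimal between $4\tau$ and $\sigma$, and at $\sigma$
$$x(f)\le400\qquad\text{and}\qquad\|\varphi\|\ge N/1000.$$

**Proof:** Consider an auxiliary process in which, from period $4\tau$ on, this follower ignores $f$ when determining her best actions. She may still tremble to it. The two processes can be coupled to agree until $f$ is minimal. In the auxiliary process no choice depends on $L(f)$. Let $\mu$ be the least value of $L$ among the plain actions.

Divide periods $4\tau+1,\dots,6\tau$ into $\tau$ consecutive couples. Call a couple a *coin* if the leader plays $e_+$ and $e_-$ in either order, and the follower plays $f$ in the first period only. The *sign* of the coin is the subscript of the leader's first action. A coin changes $\varphi$ by $\gamma$ times its sign.

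In these periods the leader's level is at most $12\tau/w$, so by Lemma 3(i) neither $e_+$ nor $e_-$ is best. The two orders within a coin are therefore equally likely. Either order leaves the leader restless, and the resulting counts and losses differ only in $L(f)$. So reversing a coin preserves the probability of every auxiliary history. Given everything else, the signs are independent and fair.

We claim that there are at least $R=(N/\gamma)^2$ coins with probability at least 0.999. A player can avoid being restless after a failure only if her level (for the follower, $\mu$) rose by at least one at that failure. This happens at most $12\tau/w+6\tau/q$ times. A play of $a^*$ needs a tremble by the follower, so with probability at least $1-20\varepsilon$ there are at most $\tau/10$ of them. In that case at least $\tau/2$ couples begin with both players restless. Each couple that so begins is a coin with conditional probability at least $(\varepsilon/m)^3/2$. Since $\tau(\varepsilon/m)^3/4\ge2R$ by (A), comparison with a binomial variable proves the claim.

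Let $S$ be $\gamma$ times the sum of the first $R$ signs. From period $6\tau$ on, put
$$Y=qL(f)-S-q\mu,$$
and let $\sigma$ be the first period at which $Y\le200N$, if there is one. Neither $\sigma$ nor the value of $\varphi-S$ at $\sigma$ depends on these $R$ signs.

Both $Y$ and $q(L(f)-\mu)$ are at least $(N-2)k(f)-s$. By Lemma 3(i) they exceed $200N$ as long as $s\le50N\tau/w$. This covers all periods up to $6\tau$ and up to the start of block $j_0$. Moreover, $Y$ falls by at most $q$ per period, so $Y>199N$ up to and including $\sigma$.

Suppose $|S|\le100N$. Then $f$ is not minimal up to $\sigma$, or ever if $\sigma$ does not exist, and the two processes agree for that long. At $\sigma$ we have $q(L(f)-\mu)\le300N$, which gives $x(f)\le400$.

Finally, $S/N$ is a sum of $R$ fair signs divided by $\sqrt R$. Thus $|S|>100N$ has probability at most $10^{-4}$. A standard normal variable lies within $1/1000$ of a given translate of $\mathbb Z$ with probability less than $0.003$, and at most 202 of the intervals concerned meet $[-100,100]$. Since $R$ is large, the distribution function of $S/N$ is uniformly close to the normal one. So the probability that $|S|\le100N$ and $\|\varphi\|<N/1000$ at $\sigma$ is at most $0.005$. ∎

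Next we show that the zones hold the phase in place. Put $D=nm\rho$ and $J=\lceil\varepsilon^{-\kappa D}\rceil$.

**Lemma 5:** If $\kappa$ is small enough, then for each pair the following holds with probability at least 0.99. If $x(f)\le400$ at a period $\sigma$ after the start of block $j_0$, then $\varphi$ stays within $7w$ of its value at $\sigma$ until the end of block $J$.

**Proof:** Let
$$V_j=\theta^{z_j(f)}+\frac1m\sum_{b\ne f}\theta^{z_j(b)},$$
where the sum is over the actions of the pair. Then $V_j\ge1$. By Lemma 2, $E[V_{j+1}\mid\mathcal F_j]\le9+3V_j/\theta$, and $EV_j\le15$ for $j\ge j_0$. Call block $j$ *clean* if:

- (a) $V_j\le\sqrt\theta$;
- (b) the pair makes at most $q$ mistakes in the block, and $f$ is not played by mistake;
- (c) the leader makes no mistake in the first ten periods of the block in which $f$ is played.

*Most blocks are clean.* The expected number of periods of a block in which somebody is restless is at most $3B$. So, given $\mathcal F_j$, (b) fails with probability at most $9\varepsilon B/q=O(\varepsilon\rho)$. Since the players randomize independently, (c) fails with probability at most $10\varepsilon$. The sum of these bounds is at most $1/\theta$. As for (a), the drift bound gives
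$$E\big[V_{j+1}\,\theta^{\frac12\mathbf 1\{V_j>\sqrt\theta\}}\mid\mathcal F_j\big]\le12V_j.$$

Consider $D$ consecutive blocks starting at $j_0$ or later. If more than $D/50$ of them are unclean, then (a) fails more than $D/100$ times, or one of (b) and (c) fails in more than $D/100$ blocks. This has probability at most
$$15\cdot12^D\theta^{-D/200}+2^D\theta^{-D/100}\le\theta^{-D/400}.$$
For small $\kappa$, a union bound shows that with probability at least 0.99 it happens for no starting index between $j_0$ and $J+2D$. We assume this. The rest of the proof is deterministic.

*The initial debt of $f$ disappears.* At the start of the first block after $\sigma$ we have $x(f)\le z_j(f)+400$. By (3), the excess $(x(f)-z_j(f))^+$ never increases from one block to the next. If positive, it falls by at least one in each block with $z_j(f)=0$, and hence in each clean block. So after 400 clean blocks it is zero. We consider only the clean blocks after these. The first of them is within $D$ blocks of $\sigma$.

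At the start of such a block, (a) gives $x(f)=0$. Since $z\le\theta^{z-1}$ for integers $z\ge0$, it also gives $X\le m/\sqrt\theta\le q$. Thus (7) applies. If two such blocks start $u$ blocks apart, $s$ grows by $6Nu$ between their starts. By (7), the number of failures in between at which $f$ is played is at least $1$ and at most $9u$.

*The zones push the phase.* Suppose that blocks $j$ and $j+1$ both start and are clean, and that $\varphi$ stays in a down zone during block $j$. By (b), $X\le2q$ throughout block $j$, and $f$ is played only when it is minimal. By (c) and (10), each of the first ten plays of $f$ meets a down action, and so is a failure. There are at most nine such failures, so these are all the plays of $f$. Hence $\varphi$ falls by at least $\gamma$ in block $j$.

Now let $j$ be clean, and let $j'$ be the first clean block with $j'\ge j+D$. Then $j'<j+2D$. Over $2D$ blocks the phase moves by at most $2DB\gamma\le1$. Suppose it starts block $j$ in a down zone, more than 1 away from both ends, and that block $j'$ starts.

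Cut the interval from $j$ to $j'$ at the clean blocks. At most $2D/50$ blocks are unclean, so the pieces of length at least two have total length at most $4D/50$. The net change in $\varphi$ is therefore at most
$$-\gamma\Big(D-\frac{4D}{50}\Big)+9\gamma\cdot\frac{4D}{50}<0.$$
In an up zone the net change is likewise positive.

Along the sequence $j,j',j'',\dots$, the phase thus moves in steps of at most 1. It can neither cross a down zone upward nor cross an up zone downward. There is a whole zone of each kind within $6w+3$ on either side of any point. The stretch before the first block of the sequence, and the stretch after the last one, each add at most 1. ∎

**Proof of Theorem 1:** Call a pair *locked* if the conclusions of Lemmas 4 and 5 hold for it. Each pair is locked with probability at least 0.98. By Markov's inequality, with probability at least 0.96 half or more of the pairs are locked, and so at least $n/6$ pairs.

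Suppose in addition that $W\le J$. Then some block $j\le J$ never ends, and $a^*$ is played from some period on. Almost surely all the actions $c$ and $f$ are then minimal, since otherwise some player would make a mistake in every remaining period.

For a locked pair this final state comes after $\sigma$, so $j\ge j_0$. By (9), the debt of the pair satisfies
$$X\ge\frac N{1000}-9w-3\ge\frac N{2000},$$
because $N>5rw$ and $r$ is large.

Let $Z_j$ be the sum of $z_j(b)$ over all actions in the game. By (4), $Z_j+Z_{j+1}\ge nN/12000$. So $Z_l\ge nN/24000$ for some $l$ between $j_0$ and $J+1$. By Lemma 2 and Markov's inequality, this has probability at most
$$(J+1)\,5^{nm}\,\theta^{-nN/24000}.$$
Since $N\ge m\rho/1000$ and $\rho\ge C$, this is below 0.01 for a small enough absolute $\kappa$.

Removing the conditioning on the event of Lemma 3, we obtain $P(W>J)\ge0.98\cdot0.95>0.9$. ∎

## 5. Concluding Remarks

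1. The proofs do not use Pazgal's theorem. The last step of the 1995 argument infers almost sure absorption from the fact that an absorbing set can be reached from every state. On an infinite state space this needs a recurrence estimate, as a biased random walk shows. Lemma 2 supplies one for small $\varepsilon$. We make no claim about trembles larger, or aspirations lower, than (A) allows.

2. Theorem 1 is a worst-case result, and its constants are large. It is consistent with fast convergence in the small games that Pazgal simulates. It shows that such behavior cannot be turned into a general guarantee.

3. The slow game uses exact equalities among payoffs, and its players have different payoff functions. We do not know whether the exponent $nm\rho$ is attained on an open set of games, or by games with identical payoffs.
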